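# Rotating the Borda Count: Understanding Risk Aversion in Distributional Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard preference learning aggregates hidden context by Borda count. Siththaranjan, Laidlaw and Hadfield-Menell, who showed this, proposed a remedy called *distributional preference learning* (DPL): fit a utility distribution to each alternative, then rank by a low quantile. We ask which voting rule the remedy implements. For categorical DPL with its entropy bonus, we find the global minimizers of the nonconvex training loss in the limit of close Borda counts. The risk-averse score is the Borda vector *rotated* by the cyclic part of the comparison data. In the continuous model, the angle satisfies $\tan\theta=1/x-\cot x$, where $x$ measures cyclic strength against the entropy bonus. For small bonuses, the angle reaches $180^\circ$ at the first positive root of $\tan x=x$. Past this threshold, extra first-place support can only lower an alternative's limiting score. As a result, risk-averse DPL can reverse a unanimous ranking observed with noise, and a coalition too small to change any pairwise majority can dictate its output. We also give an entropy bonus that keeps the rotation below $90^\circ$ for every population.

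## 1 Introduction

Preference data depends on things that a reward model does not see, such as who gave a label and how carefully. Siththaranjan et al. (2024) call this *hidden context*, and prove that Bradley–Terry–Luce (BTL) learning resolves it by Borda count. Their alternative, DPL, learns a distribution of utilities for each response. Ranking by its 0.01-quantile reduced their reward models' preference for jailbroken responses.

This procedure also turns many annotators' comparisons into one ranking, so it is a voting rule too. The following scenario shows why it matters which one.

**Example 1.1.** A chatbot has three responses. Every annotator would judge response 3 best and response 1 worst. A fraction $\gamma$ of them read carefully, and the rest click at random. A designer collects unlimited data, trains categorical DPL with ten bins and entropy bonus $\gamma/10$, and ranks by the 0.01-quantile. For all sufficiently small $\gamma$, every global minimizer of the loss ranks response 1 first and response 3 last.

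The three pairwise margins here are equal, whereas slightly shifted distributions would make the margin of 3 over 1 twice the others. The cheapest way to fit this discrepancy is to add a wave to the learned densities. The wave gives the best response a second mode at the bottom of the utility scale, where the low quantile is measured.

Section 2 defines the model. Section 3 identifies its voting rule and draws consequences for monotonicity and manipulation. Section 4 solves the unanimous case for any number of alternatives. Our contributions are:

1. we show that DPL's mean and its $r^2$ statistic are determined by the Borda counts of the fitted model;
2. we derive a closed-form rotation law for its low quantiles, and characterize the minimizers beyond the threshold where that law ends;
3. we show that the resulting rule can violate unanimity and be controlled by a vanishing coalition, and we find how much regularization restores local monotonicity.

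## 2 Setting and Related Work

There are $m\ge3$ alternatives. A random hidden context $z$ determines utilities $u(a,z)$. Let $p(a,b)$ be the probability that $a$ is preferred to $b$, with ties counting one half. The Borda count is $\mathrm{BC}(a)=\frac1m\sum_b p(a,b)$. We work with the margins $M_{ab}=2p(a,b)-1$ and assume $|M_{ab}|<1$.

Write $v\wedge w=vw^\top-wv^\top$. The margins split as
$$M=B\wedge\mathbf 1+C,\qquad B_a=2\,\mathrm{BC}(a)-1,\qquad C\mathbf 1=0 .$$
We call $B$ the *Borda vector* and $C$ the *cyclic part*. The cyclic part can be nonzero even when majorities are transitive, as in Example 1.1. For matrices, $\|\cdot\|$ is the operator norm.

### 2.1 Categorical DPL

Categorical DPL gives each alternative a distribution on $n$ utility levels and compares independent draws. We spread each level uniformly over one of $n$ equal bins of $[0,1]$. This leaves the loss unchanged up to a constant, and breaks ties between discrete quantiles by interpolation. A model is then a vector $f=(f_a)$ of densities that are constant on bins. We take $4\le n\le\infty$, where $n=\infty$ allows arbitrary densities.

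Let $(Jv)(t)=\int_0^1\operatorname{sign}(t-t')v(t')\,dt'$, averaged over bins when $n<\infty$. Put
$$\ell=J1,\qquad \Omega(g)_{ab}=\int g_a\,Jg_b .$$
Thus $\ell$ is $2t-1$ averaged over bins, and the model's margins are $\hat M=\Omega(f)$.

Following the idealization that Siththaranjan et al. use for BTL, we assume infinite data on uniformly sampled pairs and optimize over all models. Their loss, including the entropy bonus $\kappa>0$ from their Appendix C, is
$$L(f)=\frac1{m(m-1)}\sum_{a\ne b}d(M_{ab},\hat M_{ab})+\frac\kappa m\sum_a\int f_a\log f_a .$$
Here $d(u,v)$ is the Kullback–Leibler divergence between $\pm1$ variables with means $u$ and $v$. From now on, $f$ is any global minimizer of $L$. *Risk-averse DPL* ranks alternatives by the $\tau$-quantiles $Q_a(\tau)$ of $f_a$. Their experiments use $n=10$, $\kappa=0.1$ and $\tau=0.01$.

We normalize by
$$\lambda=(m-1)\kappa/2,\qquad X=C/\lambda .$$
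Our limit theorems keep $m$ and $n$ fixed and show that $(f-1)/\delta\to H$ uniformly as some $\delta\to0$. This gives
$$Q_a(\tau)=\tau-\delta\int_0^\tau H_a+o(\delta).$$
We call $s=-H(0)$ the *tail score*. If $s_a>s_b$, then $Q_a(\tau)>Q_b(\tau)$ once $\delta$ is small. This holds for every fixed $\tau<1/n$ when $n$ is finite, and for every sufficiently small fixed $\tau$ when $n=\infty$.

### 2.2 Related Work

The closest work is Siththaranjan et al. (2024), which analyzes BTL, evaluates DPL empirically, and leaves the theory of DPL open. The link between BTL and Borda count also appears in Rajkumar and Agarwal (2014), and Halpern et al. (2026) survey later developments. Ge et al. (2024) show that restricting to linear rewards can violate unanimity, whereas our failures need no restriction on the model class. Cherapanamjeri et al. (2025) show that pairwise data cannot identify correlated utilities. Turvey (2026) finds the dimension of the set of ranking laws of independent utilities. We know of no work that determines which distributions the DPL loss selects.

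Several of our tools are classical. Splitting off the cyclic part goes back to Zwicker (1991); see also Jiang et al. (2011). The operator $K$ in our proofs is, up to scaling, the intransitive dice kernel of Sah and Sawhney (2023). The matching of frequencies to invariant planes in Theorem 3.3 follows the least-energy loops of Gaveau (1977) and Brockett (1982). Selecting among minimizers by the next term of an expansion follows Anzellotti and Baldo (1993). Kenyon et al. (2020) study related entropy maximization problems for permutons.

## 3 Theoretical Analysis

We begin with a description that holds for all data and all entropy bonuses. Define the antisymmetric matrix of scaled residuals
$$W_{ab}=\frac{M_{ab}-\hat M_{ab}}{\lambda(1-\hat M_{ab}^2)} .$$

**Theorem 3.1.** *Minimizers exist. If $n=\infty$, every minimizer satisfies*
$$f_a'=2f_a\sum_bW_{ab}f_b,\qquad \frac1m\sum_af_a\equiv1 .$$
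*The mean of $f_a$ equals $\widehat{\mathrm{BC}}(a)$, the Borda count of the fitted comparison probabilities. DPL's statistic $r^2$, the share of pooled variance explained by the means, equals $12\operatorname{Var}_a\widehat{\mathrm{BC}}(a)$.*

All proofs are in Appendix A. The differential equation is the replicator dynamics of the zero-sum game $W$, with utility playing the role of time. The theorem says that anything DPL adds to its fitted Borda counts lies in the shapes of its distributions. We now compute those shapes.

### 3.1 The rotation law

For real $x$, put $y=n\arctan(x/n)$, with $y=x$ if $n=\infty$. Define
$$D(x)=\int\cos(y\ell),\qquad G(x)=\int\ell\sin(y\ell),\qquad \chi_x=e^{iy\ell}-D(x).$$
Let $x_1<x_2<\cdots$ be the positive zeros of $G$. We always have $x_1>\pi$. For $n=\infty$ these are the positive roots of $\tan x=x$, and $x_1\approx4.493$.

**Theorem 3.2.** *Consider a sequence of problems in which $\varepsilon\to0$ and*
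$$B/\varepsilon\to B_0,\qquad X\to X_0,\qquad \lambda\to\lambda_0<\infty,\qquad \varepsilon^2/\lambda\to0 .$$
*Suppose either that $\|X_0\|<\pi$, or that $\lambda_0=0$ and $\|X_0\|<x_1$. Then $(f-1)/\varepsilon$ converges uniformly. The limit is obtained by multiplying the component of $B_0$ in the $ix$-eigenspace of $X_0$ by*
$$\psi_x=\frac{\chi_x}{i\,\bigl(G(x)+\lambda_0xD(x)/m\bigr)},$$
*with $\psi_0$ defined by continuity. The corresponding multiplier for the tail score is*
$$-\psi_x(0)=\frac{x\,\bigl((1-1/n)D-iG\bigr)}{(1-ix/n)\,(G+\lambda_0xD/m)} .\tag{1}$$

An antisymmetric matrix acts on each of its invariant planes as multiplication by some $ix$ with $x>0$. In that plane, the tail score is therefore a rescaled and rotated copy of the Borda vector. For $n=\infty$, the angle is $\theta=\arg(D+iG)$, so
$$\tan\theta(x)=\frac1x-\cot x .\tag{2}$$
The right side has derivative $\sin^{-2}x-x^{-2}>0$. Hence $\theta$ increases from $0$ at $x=0$, through $90^\circ$ at $x=\pi$, to $180^\circ$ as $x\to x_1$.

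Small rotations are sensible. For $n=\infty$, $\lambda_0=0$ and small $X_0$, equation (1) gives $s\approx3B_0-X_0B_0$. This penalizes alternatives that do unexpectedly well against strong opponents and badly against weak ones, as a divisive response would. Larger rotations turn the score against the Borda vector.

The effect is visible at the original hyperparameters. Take $m=3$, $n=10$, $\kappa=0.1$ and $x=3.1$, which is a cycle of majorities of about 59%. Then (1) is a rotation by about $66^\circ$. With three alternatives, any rotation above $60^\circ$ turns the Borda loser into the winner for some $B_0$.

### 3.2 Beyond the threshold

When $\lambda_0=0$, the multiplier (1) diverges at $x_1$. Beyond that point, the densities move by the *square root* of the margins. Let $E$ be the space of square-integrable functions that are constant on bins and orthogonal to $1$ and $\ell$. Let $\mathcal G(X_0)$ be the set of minimizers over $g\in E^m$ of
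$$\mathcal E(g)=\tfrac12\|X_0-\Omega(g)\|_F^2+\sum_a\int g_a^2 .$$
This set does not depend on the Borda counts.

**Theorem 3.3.** *Let $n=\infty$ and $\lambda\to0$. Suppose $B=\lambda B_0+O(\lambda^2)$ and $X=X_0+O(\lambda)$, with $\|X_0\|>x_1$.*

*(i) The family $(f-1)/\sqrt\lambda$ is precompact in the uniform norm. Every limit point $g$ lies in $\mathcal G(X_0)$, has a nonzero tail score $s=-g(0)$ with $\sum_as_a=0$, and maximizes over $\mathcal G(X_0)$ the quantity*
$$-B_0\cdot s+\frac16\sum_a\int g_a^3 .\tag{3}$$
*The means of $f_a$ and $f_b$ differ by $\mathrm{BC}(a)-\mathrm{BC}(b)+o(\lambda)$.*

*(ii) Suppose the nonzero eigenvalues $\pm i\sigma_j$ of $X_0$ are simple, with $\sigma_1>\sigma_2>\cdots>0$. Let $w_j$ be a unit eigenvector for $i\sigma_j$. Then $\mathcal G(X_0)$ consists of the functions*
$$g=\sum_j2\sqrt{x_j(\sigma_j-x_j)_+}\;\operatorname{Re}\Bigl(e^{i\alpha_j}w_j\frac{\chi_{x_j}}{\|\chi_{x_j}\|_2}\Bigr),\qquad\alpha_j\in\mathbb R .$$

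The cyclic part thus fixes the amplitudes of the waves. The Borda counts only help choose their phases, and they enter (3) with a negative sign.

### 3.3 Connections to social choice theory

In this subsection, $n=\infty$. To *promote* an alternative means to add annotators who rank it first and order the others at random. This raises its Borda count and contributes nothing to the cyclic part.

**Positive results.** Enough regularization keeps every rotation acute.

**Corollary 3.4.** *Fix $\kappa>\kappa_m:=\frac{2\cot(\pi/m)}{\pi(m-1)}$. Then Theorem 3.2 applies near every population with tied Borda counts, and $B_0\cdot s>0$ whenever $B_0\ne0$. In particular, promotion by a share proportional to $\varepsilon$ raises an alternative's tail score. For some population, the largest rotation angle tends to $90^\circ$ as $\kappa\downarrow\kappa_m$.*

As $m$ grows, $\kappa_m\to2/\pi^2\approx0.203$, about twice the value used in the original experiments.

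**Negative results.** Past the threshold, the response to promotion changes sign.

**Corollary 3.5.** *In Theorem 3.3, let $s$ and $s'$ be tail scores of limit points for $(B_0,X_0)$ and $(B_0',X_0)$. Then $(B_0'-B_0)\cdot(s'-s)\le0$. In particular, promotion by a share proportional to $\lambda$ never raises an alternative's tail score.*

Siththaranjan et al. note that Borda count gives annotators an incentive to misreport. Under risk-averse DPL, a coalition too small to affect the Borda ranking can choose the entire outcome.

**Corollary 3.6.** *Let honest annotators follow the BTL model with distinct utilities $\varepsilon u_a$. Let $\varepsilon\to0$ with $\varepsilon^2\ll\kappa\ll\varepsilon$. For every strict ranking, a coalition with share at most $2m^2\kappa$ can make the tail scores follow that ranking. The pairwise majorities, Borda counts and DPL means all remain ordered by $u$.*

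## 4 Case Study: Unanimous Annotators with Noisy Labels

Label the alternatives $1,\dots,m$ from worst to best, and suppose
$$M_{ab}=\gamma\operatorname{sign}(a-b)+O(\gamma^2).\tag{4}$$
These margins arise from random clicking, as in Example 1.1. They also arise from utilities $u(a,z)=a+z_a$ with independent, identically distributed noise. To see this, take $z_a$ uniform on $[-\frac12,\frac12]$ with probability $\sqrt\gamma$, and uniform on $[-\gamma^{-2},\gamma^{-2}]$ otherwise.

In this second model, DPL's independence assumption is true. Every true quantile ranks the alternatives correctly, and so does BTL.

**Theorem 4.1.** *Assume (4), let $\kappa=\rho\gamma$ with $\rho>0$ fixed, and let $\gamma\to0$. Put $\sigma_j=\frac{2\cot(\pi j/m)}{(m-1)\rho}$ and suppose $\sigma_1>x_1$. In each case below, $(f-1)/\sqrt\lambda$ converges uniformly.*

*(i) If $m=3$ and $9\le n\le\infty$, the ranking is exactly reversed: $s_1>s_2>s_3$.*

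*(ii) If $n=\infty$, then for every $m\ge3$,*
$$s_a=\frac2{\sqrt m}\sum_{1\le j<m/2}\sqrt{x_j(\sigma_j-x_j)_+}\;\sin\frac{\pi j(2a-1)}m .$$
*In particular, $s_1>0>s_m$. For every $1\le k<m$, the $k$ worst alternatives have a higher average score than the rest.*

*(iii) If $n=\infty$, $m$ is sufficiently large, and $\rho$ is sufficiently small given $m$, then $s_1>s_a>s_m$ for all $1<a<m$.*

Part (i) proves Example 1.1, where $\sigma_1=10\tan30^\circ$ and $x_1<10\tan27^\circ$ by Lemma A.2.

**Effect on the policy.** Part (ii) and summation by parts give $\sum_au_as_a<0$ for every strictly increasing $u$. Fix such a $u$, a small $\tau$ and a temperature $T>0$. For small $\gamma$, the policy proportional to $\exp(Q_a(\tau)/T)$ then has lower expected utility than the uniform policy.

**Detecting the failure.** The means remain correctly ordered. The proof also shows that the fitted margins have limiting relative error $O(\rho)$. A model can therefore fit the data closely while its low quantiles favor the worst alternative.

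## 5 Conclusion

When Borda counts are close, risk-averse categorical DPL rotates them, and the entropy bonus controls the angle. The bonus was introduced to stabilize training, but it also determines whether extra support helps or hurts an alternative.

Apart from Theorem 3.1, our results are asymptotic, and we give no numerical bound on how small $\gamma$ must be. They do not cover the boundary $\|X_0\|=x_1$, fixed $\kappa$ with $\|X_0\|\ge\pi$, the mean-and-variance variant of DPL, or function approximation. In particular, they do not contradict the original jailbreak experiments. Whether trained reward models reach large rotations is an open empirical question.

## Appendix A: Proofs

### A.1 Preliminaries

Matrices act on the index $a$, and $J$ acts on $t$. For functions and vectors of functions, $\|\cdot\|$ is the $L^2$ norm. Put
$$h=f-1,\qquad S=2\sum_a\int f_a\log f_a,\qquad N=m(m-1)L=\sum_{a\ne b}d(M_{ab},\hat M_{ab})+\lambda S .$$
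We have $\partial_vd=(v-u)/(1-v^2)$ and $\partial_v^2d\ge\frac14$. Near the origin, $d=\frac12(u-v)^2+O(u^4+v^4)$. Pinsker's inequality gives $d\ge\frac12(u-v)^2$ and $\|h_a\|_1^2\le S$.

The operator $J$ is compact and skew-adjoint. So is $K$, its compression to $E$. Let $\tilde\ell=\ell/\|\ell\|^2$ and $\nu(g)=\int g\,J\tilde\ell$. Write $h=g+\beta\tilde\ell$ with $g\in E^m$ and $\beta=\int\ell h$. Skew-adjointness gives
$$\hat M=\beta\wedge\mathbf 1+\Omega(h),\qquad\Omega(h)=\Omega(g)+\nu(g)\wedge\beta,\qquad Kg=Jg+\nu(g)\ell .\tag{5}$$

**Lemma A.1.** *Minimizers exist and satisfy*
$$\log f=WJf+\mathrm{const}=(W\mathbf 1)\ell+WJh+\mathrm{const}.\tag{6}$$
*If $W$ stays bounded, then $\|h\|_\infty$ and $|W\mathbf 1|$ are $O(\sqrt S)$. For $n=\infty$, so is $\|h'\|_\infty$.*

*Proof.* For finite $n$, existence follows from compactness and lower semicontinuity. For $n=\infty$, a minimizing sequence has bounded entropy, so a subsequence converges weakly in $L^1$. Its distribution functions converge uniformly, so $\hat M$ converges. Lower semicontinuity again applies.

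Finite loss forces $|\hat M_{ab}|<1$. Hence the first term of $N$ is differentiable in $f_a$, with gradient $-2\lambda(WJf)_a$. By convexity of the entropy term, $f_a$ minimizes $\int v\log v-\int v\,(WJf)_a$ over densities $v$. The Gibbs variational principle gives (6).

Suppose $W$ is bounded. Since $|Jf_b|\le1$, each $\log f_a$ has bounded oscillation. As $f_a$ is a density, it is bounded above and away from zero, so $|\log f_a|\asymp|h_a|$. Also $\|Jh_a\|_\infty\le\|h_a\|_1\le\sqrt S$. The function $(W\mathbf 1)\ell+\mathrm{const}$ in (6) therefore has $L^1$ norm $O(\sqrt S)$, so its coefficients are $O(\sqrt S)$. Substituting into (6) bounds $\|h\|_\infty$. Finally, $h_a'=2f_a(W\mathbf 1+Wh)_a$ when $n=\infty$. ∎

**Lemma A.2.** *For $x\ne0$, the mean-zero solutions of $v-ixJv\in\operatorname{span}(1,\ell)$ are the multiples of $\chi_x$, and*
$$\chi_x-ixJ\chi_x=ixD\,\ell-xG .\tag{7}$$
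*The function $G$ is positive on $(0,x_1)$, and $y\in(\pi,3\pi/2)$ at $x=x_1$. The nonzero eigenvalues of $K$ are $\pm1/(ix_j)$. They are simple, with eigenfunctions $\chi_{\pm x_j}$. Thus $\|K\|=1/x_1$.*

*Proof.* For $n=\infty$, the condition says that $v'-2ixv$ is constant. For finite $n$, it says that $v_{k+1}-v_k-\frac{ix}n(v_k+v_{k+1})$ is constant across bins. Put $\phi=\arctan(x/n)$, so that $(1+ix/n)/(1-ix/n)=e^{2i\phi}$. In both cases the homogeneous solution is $e^{iy\ell}$, and the general solution adds a constant. This proves the first claim and gives the coefficient of $\ell$ in (7). The constant term follows by integration, since $\int J\chi_x=-\int\ell\chi_x=-iG$.

Summing a geometric series and using $G=-dD/dy$ gives
$$D=\frac{\sin y}{n\sin\phi},\qquad G=\frac{\cos\phi\,(\sin y-x\cos y)}{(n\sin\phi)^2}.\tag{8}$$
For $n=\infty$, read $n\sin\phi=x$ and $\cos\phi=1$. The factor $\sin y-x\cos y$ is positive for $0<y\le\pi$, using $\tan y>x$ when $y<\pi/2$. It equals $-1$ at $y=3\pi/2$.

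Finally, $Kv=v/(ix)$ holds exactly when $v$ is a multiple of $\chi_x$ orthogonal to $\ell$. A nonzero such $v$ exists exactly when $G(x)=0$. ∎

**Lemma A.3.** *For bounded densities and antisymmetric $X$, we have $\langle X,\Omega(h)\rangle_F\le\|X\|S/\pi$.*

*Proof.* Let $\hat f(k)$ be the vector of $k$th Fourier coefficients. Averaging over bins does not change $\Omega$, so we may use $Jh=2\int_0^th$. Parseval's identity gives
$$\langle X,\Omega(h)\rangle_F=\sum_{k\ne0}\frac{\hat f(k)^*X\hat f(k)}{\pi ik}\le\frac{2\|X\|}\pi\sum_a\sum_{k\ge1}\frac{|\hat f_a(k)|^2}k .$$
The first Lebedev–Milin inequality (Duren, 1983, Chapter 5) says that every real, mean-zero trigonometric polynomial $q$ satisfies
$$\log\int e^q\le\sum_{k\ge1}k|\hat q(k)|^2 .$$
Combine this with $\int f_a\log f_a\ge\int f_aq-\log\int e^q$, taking $\hat q(k)=\hat f_a(k)/k$ for $1\le k\le k_0$. Letting $k_0\to\infty$ gives $\sum_{k\ge1}|\hat f_a(k)|^2/k\le\int f_a\log f_a$. ∎

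**Lemma A.4.** *The cyclic part of the matrix $\operatorname{sign}(a-b)$ has nonzero eigenvalues $\pm i\cot(\pi j/m)$ for $1\le j<m/2$. An eigenvector for the positive sign is $(e^{-ij\omega_a})_a$, where $\omega_a=\pi(2a-1)/m$.*

*Proof.* The cyclic part is the circulant matrix with entry $1-2k/m$ when $a-b\equiv k\in\{1,\dots,m-1\}$ modulo $m$. For $j\not\equiv0$, we have $\sum_{k=1}^{m-1}(1-2k/m)e^{2\pi ijk/m}=i\cot(\pi j/m)$. ∎

### A.2 Proof of Theorem 3.1

By (6), $f$ is positive and continuous, and hence continuously differentiable. Differentiating (6) gives the replicator equation. Then $\sum_af_a'=2f^\top Wf=0$, so $\sum_af_a\equiv m$.

The distribution functions $F_b$ therefore average to $t$, and
$$\widehat{\mathrm{BC}}(a)=\frac1m\sum_b\int f_aF_b=\int tf_a .$$
The pooled distribution is uniform, so its variance is $1/12$. ∎

### A.3 Proof of Theorem 3.2

**Locating the minimizer.** For small $\varepsilon$, the model $1+B\tilde\ell$ is feasible. It has margins $B\wedge\mathbf 1$ and $S=O(\varepsilon^2)$. At these margins, $\partial_vd=-\lambda(X_{ab}+O(\varepsilon^2))$. Put $\Delta=\hat M-B\wedge\mathbf 1$. Optimality of $f$ and $\partial_v^2d\ge\frac14$ give
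$$\frac{\|\Delta\|_F^2}{8\lambda}+S\le\langle X,\Delta\rangle_F+O(\varepsilon^2)=\langle X,\Omega(h)\rangle_F+O(\varepsilon^2),\tag{9}$$
where the equality uses $X\mathbf 1=0$. We claim that
$$\|\Delta\|_F^2/\lambda+S=O(\varepsilon^2).\tag{10}$$
If $\|X_0\|<\pi$, this follows from Lemma A.3.

Otherwise $\lambda\to0$. Since $\varepsilon^2=o(\lambda)$, the first inequality in (9) gives $\Delta=O(\lambda)$ and $S=O(\lambda)$. Hence
$$W_{ab}=\frac{X_{ab}-\Delta_{ab}/\lambda}{1-\hat M_{ab}^2}$$
is bounded. Lemma A.1 gives $\|h\|_\infty\to0$, so $S=(1+o(1))\|h\|^2$.

By (5) and $X\mathbf 1=0$, we have $|X\beta|=O(\varepsilon+\|\Delta\|_F+\|h\|^2)$. Lemma A.2 then gives
$$\langle X,\Omega(h)\rangle_F=\langle g,XKg\rangle+2\nu(g)^\top X\beta\le\frac{\|X\|}{x_1}\|h\|^2+O\bigl(\|h\|(\varepsilon+\|\Delta\|_F+\|h\|^2)\bigr).$$
Here $\|X_0\|/x_1<1$ and $\|h\|\|\Delta\|_F\le\sqrt\lambda\,(\|h\|^2+\|\Delta\|_F^2/\lambda)$. Every term can thus be absorbed into the left side of (9), up to $O(\varepsilon^2)$. This proves (10).

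**Identifying the limit.** By (10), $\hat M=O(\varepsilon)$ and $\Delta/\lambda\to0$, so $W\to X_0$. By Lemma A.1 and the Arzelà–Ascoli theorem, $(h/\varepsilon,W\mathbf 1/\varepsilon)$ is precompact. By (6), any limit point $(H,c)$ satisfies
$$H-X_0JH=c\,\ell+\mathrm{const},\qquad\int H=0 .$$
Since $\mathbf 1^\top X_0=0$ and $\mathbf 1^\top c=0$, summing over $a$ gives $\sum_aH_a=0$. Now take row sums in $\lambda W_{ab}(1-\hat M_{ab}^2)=M_{ab}-\hat M_{ab}$, divide by $m\varepsilon$, and use (5). In the limit,
$$\int\ell H+\lambda_0c/m=B_0 .$$

Consider the coordinates along an eigenvector of $X_0$ with eigenvalue $ix\ne0$. Lemma A.2 gives $H=A\chi_x$ and $c=ixDA$ for some scalar $A$. The last equation becomes $iA(G+\lambda_0xD/m)=B_0$. Under either hypothesis, the bracket is nonzero by (8). For $x=0$, we get $H=B_0\ell/(\|\ell\|^2+\lambda_0/m)=B_0\psi_0$. The limit point is therefore unique and as stated.

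Finally, evaluate (7) at $0$, using $\ell(0)=-(1-1/n)$ and $J\chi_x(0)=\chi_x(0)/n$. This gives
$$(1-ix/n)\,\chi_x(0)=-ix(1-1/n)D-xG,\tag{11}$$
which proves (1). ∎

### A.4 Proof of Theorem 3.3

We also need a version for finite $n$. We show for every $n$ that limit points maximize
$$\Psi(g)=-B_0\cdot(X_0-\Omega(g))\nu(g)+\frac16\sum_a\int g_a^3$$
over $\mathcal G(X_0)$, and that (ii) holds, omitting any $j$ for which $x_j$ does not exist.

**Compactness.** Comparison with the uniform model gives $N=O(\lambda^2)$. Hence $\hat M=O(\lambda)$, $S=O(\lambda)$, and $W$ is bounded. Write $h=\sqrt\lambda\,g+\lambda\beta\tilde\ell$ with $g\in E^m$. By (5) and Lemma A.1, $\beta\wedge\mathbf 1$ is bounded.

Summing (6) over $a$ gives
$$\sum_a\log f_a=-(W\mathbf 1)\cdot Jh+\mathrm{const}=O(\lambda)+\mathrm{const}.$$
Since $\log f_a=h_a+O(\lambda)$ and $\int h_a=0$, it follows that $\sum_ah_a=O(\lambda)$. Thus $\beta$ is bounded. Lemma A.1 now makes $g$ precompact in the uniform norm.

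**Expansion.** Put $R=(B_0-\beta)\wedge\mathbf 1+X_0-\Omega(g)$. By (5) and Taylor expansion, uniformly over bounded $(g,\beta)$,
$$N/\lambda^2=\Phi_0+\sqrt\lambda\,\Phi_1+O(\lambda),$$
where
$$\Phi_0=\tfrac12\|R\|_F^2+\|g\|^2,\qquad\Phi_1=2\beta^\top R\,\nu(g)-\frac13\sum_a\int g_a^3 .$$
Bounded functions are dense in $E$, so every limit point minimizes $\Phi_0$.

Let $\Pi$ be the orthogonal projection onto the range of $X_0$. Then $\Pi\mathbf 1=0$ and $\Pi R\Pi=X_0-\Omega(\Pi g)$. Hence $\Phi_0\ge\mathcal E(\Pi g)+\|g-\Pi g\|^2$. When $g=\Pi g$, we have $\Phi_0=\mathcal E(g)+\frac12\|(B_0-\beta)\wedge\mathbf 1\|_F^2$.

The minimizers of $\Phi_0$ are therefore the pairs with $g\in\mathcal G(X_0)$ and $\beta\in B_0+\mathbb R\mathbf 1$. They satisfy $g=\Pi g$, so $\sum_ag_a=0$. The mean of $f_a$ is $\frac12+\frac12\lambda\beta_a$, which proves the claim about means.

**Selection.** At a minimizer of $\Phi_0$, we have $R=X_0-\Omega(g)$, $R\mathbf 1=0$ and $\Phi_1=-2\Psi$. Stationarity gives
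$$g=RKg .\tag{12}$$
Hence every $g^*\in\mathcal G(X_0)$ is bounded, and $(g^*,B_0)$ defines a feasible model for small $\lambda$. Compare $f$ with this model. Since $\Phi_0(g,\beta)\ge\Phi_0(g^*,B_0)$, we obtain
$$\Phi_1(g,\beta)\le\Phi_1(g^*,B_0)+O(\sqrt\lambda).$$
Thus limit points maximize $\Psi$.

For $n=\infty$, equations (5) and (12) give $g(0)=-R\nu(g)$, so $\Psi$ equals (3). They also give $g'=2Rg-2g(0)$, so $g(0)=0$ would force $g=0$. But the self-adjoint operator $X_0\otimes K$ has top eigenvalue $\|X_0\|/x_1>1$, so $0$ does not minimize $\mathcal E$. This proves (i).

**The set $\mathcal G(X_0)$.** Let $g\in\mathcal G(X_0)$ have Gram matrix $\Gamma$, and write $\Omega=\Omega(g)$. By (12), $\Gamma=-R\Omega$. Since $\Gamma$ is symmetric, $R$ and $\Omega$ commute. All three matrices then commute with $X_0=R+\Omega$, and so have each $w_j$ as an eigenvector.

Write $Rw_j=ir_jw_j$ and $g=\sum_j(w_jv_j+\bar w_j\bar v_j)$. The formula for $\Gamma$ says that the functions $v_j,\bar v_j$ are pairwise orthogonal, with $\|v_j\|^2=r_j(\sigma_j-r_j)$. Equation (12) says that $v_j=ir_jKv_j$.

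If $v_j=0$, then $\Omega w_j=0$ and $r_j=\sigma_j$. Otherwise $0<r_j<\sigma_j$, and Lemma A.2 shows that $r_j$ is a zero of $G$ and $v_j$ is a multiple of $\chi_{r_j}$. By orthogonality, different $j$ use different zeros. We find
$$\mathcal E(g)=\sum_j\bigl[\sigma_j^2-(\sigma_j-r_j)^2\bigr].$$
Conversely, every such partial matching of planes to zeros attains this value, with any phases.

Suppose $j$ is the first index with $\sigma_j>x_j$ that is not matched to $x_j$. Let $\sigma_j$ be matched to $x'>x_j$, and $x_j$ to $\sigma'<\sigma_j$. If either is unmatched, take $x'=\infty$ or $\sigma'=-\infty$. Convexity gives
$$(\sigma_j-x_j)^2+(\sigma'-x')_+^2>(\sigma_j-x')_+^2+(\sigma'-x_j)_+^2 .$$
Exchanging partners would lower $\mathcal E$, a contradiction. So every $\sigma_j>x_j$ is matched to $x_j$, and the remaining zeros are too large to be used. This proves (ii). ∎

### A.5 Proofs of Corollaries 3.4–3.6

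**Corollary 3.4.** Every population's margin matrix is an average of those of strict rankings. Lemma A.4 gives $\|C\|\le\cot(\pi/m)$, so $\|X\|\le\pi\kappa_m/\kappa<\pi$. Each multiplier (1) then has positive real part, so $B_0\cdot s>0$.

Promoting $a$ changes $B_0$ by a positive multiple of $\delta_a-\mathbf 1/m$, where $\delta_a$ is the $a$th basis vector. Since $s$ is linear in $B_0$ and sums to zero, $s_a$ increases. The uniform mixture of the $m$ cyclic shifts of a ranking has $B=0$ and $\|C\|=\cot(\pi/m)$, which gives the last claim. ∎

**Corollary 3.5.** Both limit points maximize a functional of the form (3) over the same set. Adding the two optimality inequalities cancels the cubic terms and gives the inequality. For promotion, take $B_0'-B_0$ to be a positive multiple of $\delta_a-\mathbf 1/m$. ∎

**Corollary 3.6.** Center $u$. The honest margins are $\frac\varepsilon2u\wedge\mathbf 1+O(\varepsilon^3)$, so $B_0=u/2$. Choose $v\perp\mathbf 1$ that has the target order and is not parallel to $B_0$. By (2), the angle between them is $\theta(x)$ for some $x\in(0,x_1)$. Let $X_0$ be $x$ times a quarter turn in their common plane, and zero on its complement. Choose its orientation so that (1) sends $B_0$ to a positive multiple of $v$.

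As in McGarvey (1953), average the ranking $a\succ b\succ(\text{rest})$ with $(\text{rest reversed})\succ a\succ b$. This gives margin 1 on $(a,b)$ and 0 on all other pairs. A coalition can therefore contribute margins $\lambda X_0$ with share
$$\lambda\sum_{a<b}|(X_0)_{ab}|\le\lambda x\sqrt{\tbinom m2}\le2m^2\kappa .$$
The combined data has $M/\varepsilon\to B_0\wedge\mathbf 1$ and $X\to X_0$. Theorem 3.2 applies with $\lambda_0=0$. The means stay ordered because $\int\ell H=B_0$. ∎

### A.6 Proof of Theorem 4.1

By Lemma A.4, the results of Section A.4 apply with the stated $\sigma_j$. It remains to determine the phases.

**Part (ii).** Put $\xi_j=\chi_{x_j}/\sin x_j$. Since $D(x_j)=\cos x_j$, we have
$$\|\xi_j\|=1,\qquad\xi_j(0)=-i,\qquad\xi_j(1)=i,\qquad\xi_j'=2ix_j\xi_j+2i .$$
The elements of $\mathcal G(X_0)$ are
$$g_a=\sum_{1\le j<m/2}c_j\operatorname{Re}\bigl(e^{i(\alpha_j-j\omega_a)}\xi_j\bigr),\qquad c_j=2\sqrt{x_j(\sigma_j-x_j)_+/m}.$$
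The vector $B_0$ is an increasing affine function of $a$, and $\sum_aae^{-ij\omega_a}=im/(2\sin(\pi j/m))$. The first term of (3) is therefore a positive multiple of $\sum_jc_j\cos\alpha_j/\sin(\pi j/m)$.

In the cubic term, summing over $a$ leaves only triples with $j+k=l$, which carry a factor $m$, and triples with $j+k+l=m$, which carry a factor $-m$. To integrate a triple product, integrate its derivative. The quadratic terms vanish by orthogonality of the eigenfunctions of $K$, leaving
$$\int\xi_j\xi_k\bar\xi_{j+k}=\frac1{x_j+x_k-x_{j+k}},\qquad\int\xi_j\xi_k\xi_l=-\frac1{x_j+x_k+x_l}.$$
The first value is positive because $j\pi+\pi/4<x_j<j\pi+\pi/2$.

The cubic term is thus a nonnegative combination of the functions $\cos(\alpha_j+\alpha_k\mp\alpha_l)$. Hence (3) is maximized exactly when $\alpha_j\equiv0\pmod{2\pi}$ for every $j$ with $c_j>0$. The limit is unique, and $s_a=\sum_jc_j\sin(j\omega_a)$.

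It follows that $s_{m+1-a}=-s_a$ and
$$\sum_{a\le k}s_a=\sum_jc_j\frac{\sin^2(\pi jk/m)}{\sin(\pi j/m)} .$$
This is positive for $1\le k<m$, because $c_1>0$.

**Part (i).** For $n=\infty$, this follows from (ii). For finite $n$, evaluate $\chi,D,y,\phi$ at $x_1$. Lemma A.2 gives $D<0$ and $\phi<3\pi/(2n)\le\pi/6$. The elements of $\mathcal G(X_0)$ are
$$g_a=-c\operatorname{Re}\bigl(e^{i(\alpha-\omega_a)}\chi\bigr)$$
for a fixed $c>0$. Equations (5) and (7) give $\nu(\chi)=D$. Therefore
$$-(R\nu(g))_a=cx_1|D|\operatorname{Re}\bigl(-ie^{i(\alpha-\omega_a)}\bigr).$$
As in part (ii), the first term of $\Psi$ is a positive multiple of $\cos\alpha$. The second is $\frac18c^3\cos(3\alpha)\int\chi^3$.

To find the sign of this integral, put $D_k=\int e^{iky\ell}=\sin(ky)/(n\sin k\phi)$. Since $G(x_1)=0$, equation (8) gives $D=\cos y/\cos\phi$. Hence $D_2=D^2$ and $D_3=D(4D^2\cos^2\phi-1)/(4\cos^2\phi-1)$. Thus
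$$\int\chi^3=D_3-3DD_2+2D^3=\frac{-D(1-D^2)}{4\cos^2\phi-1}>0 .$$
The unique maximizer is therefore $\alpha=0$. By (11), $\chi(0)$ is a positive multiple of $ie^{i\phi}$, so $s$ is a positive multiple of
$$\bigl(\sin(\tfrac\pi3-\phi),\ \sin\phi,\ -\sin(\tfrac\pi3+\phi)\bigr).$$
These entries are strictly decreasing because $0<\phi<\pi/6$.

**Part (iii).** Put $t_j=\pi j/m$. As $\rho\to0$, a positive rescaling of $s$ converges to
$$\tilde s_a=\sum_j\tilde c_j\sin(j\omega_a),\qquad\tilde c_j^{\,2}=\frac{x_j}m\cot t_j .$$
The bounds on $x_j$ give $\cos t_j\le\tilde c_j^{\,2}\le(t_j+\frac\pi{2m})\cot t_j$. We compare the resulting sums with
$$\int_0^{\pi/2}\sin t\sqrt{\cos t}\,dt=\frac23,\qquad\int_0^{\pi/2}t\cot t\,dt=\frac\pi2\log2 .$$
As $m\to\infty$, this yields
$$\tilde s_1\ge\Bigl(\frac2{3\pi}+o(1)\Bigr)m,\qquad\sum_a\tilde s_a^2=\frac m2\sum_j\tilde c_j^{\,2}\le\Bigl(\frac{\log2}4+o(1)\Bigr)m^2 .$$
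Since $(\log2)/4<0.174<16/(9\pi^2)$, we have $\sum_a\tilde s_a^2<4\tilde s_1^2$ for large $m$.

If some $1<a<m$ had $|\tilde s_a|\ge\tilde s_1$, the symmetry $\tilde s_{m+1-a}=-\tilde s_a$ would give four entries of at least that magnitude, a contradiction. Thus $\tilde s_1>\tilde s_a>\tilde s_m$, and these strict inequalities persist for small $\rho$. ∎
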